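# ERGODICITY IN PARAMETRIC NONSTATIONARY MARKOV CHAINS: A SHORT PROOF OF THE EQUIVALENCE THEOREM

Claude

*Autonomous unpublished manuscript*

Let the transition matrices of a finite Markov chain depend on a parameter that decreases to zero. Suppose that their subchains do not change near zero, and that their entries belong to one closed class of asymptotically monotone functions or one rationally closed class of bounded variation (with quotients taken where the denominator is nonzero). Anily and Federgruen showed that weak ergodicity then implies strong ergodicity. We give a short, self-contained proof, built on two identities, that needs neither ergodic coefficients nor a previously established ergodicity test. We also record the consequence for simulated annealing.

---

Randomized search methods are often governed by a control parameter that is lowered as the search proceeds. The successive solutions then form a nonstationary Markov chain. Two questions arise about such a chain: whether it forgets where it started, and whether its distribution settles down.

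Let $\{P(n)\}_{n=1}^\infty$ be stochastic matrices on $\{1,\ldots,N\}$. Put $P^{(m,n)}=P(m)\cdots P(n)$ and $P^{(n+1,n)}=I$.

The chain is *weakly ergodic* if $\lim_{n\to\infty}[P^{(m,n)}_{ij}-P^{(m,n)}_{lj}]=0$ for all $m,i,l,j$.

The chain is *strongly ergodic* if there is a distribution $\pi^*$ with $\lim_{n\to\infty}P^{(m,n)}_{ij}=\pi^*_j$ for all $m,i,j$.

Anily and Federgruen (1987, Theorem 2) proved that the first property implies the second when $P(n)=\bar P(c_n)$, where $c_n\downarrow0$, the subchains of $\bar P(c)$ are fixed near zero, and the entries of $\bar P$ lie in a function class of one of two types. Their proof solves the steady-state equations by Cramer's rule and shows that the solution has bounded variation. It then quotes a strong ergodicity test from Isaacson and Madsen (1976, Theorem V.4.3), which supplies the convergence of the chain.

In this paper we prove the whole theorem, for both types of class, without quoting any such test. We retain the plan of following the steady-state distributions and summing their increments. The simplification lies in how the plan is carried out, and there are three changes.

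- One determinant identity gives the uniqueness of the steady-state distribution, its expression as a quotient, and the bound on that quotient. The theory of chains with a single subchain is not needed.
- Variation is examined only near zero. This dispenses with Lemma 4 and Theorem 1 of the original paper.
- The initial distribution is treated as one more term in the sequence of steady-state distributions. The entire error then becomes a single dominated series whose terms tend to zero. This replaces the quoted test, whose usual proof splits the time horizon and estimates the pieces separately with the help of an ergodic coefficient.

Section 1 fixes notation. Section 2 contains the theorem and its proof, followed by two examples showing that the conventions used in the statement cannot be omitted. Section 3 treats simulated annealing.

The two ergodicity concepts go back to Dobrushin (1956) and Hajnal (1956, 1958); Saloff-Coste and Zúñiga (2010) review the later literature. The criterion of summable increments is found in Madsen and Isaacson (1973) and Isaacson and Madsen (1976); see also Winkler (1995) and Morita and Nishimori (2008). Telescoping along steady-state distributions is the classical device behind that criterion, and Geman and Geman (1984) use it for annealing. Adding a rank-one matrix to $I-P$ is also standard; see Kemeny (1981) and Hunter (2011). Applying the quotient rule to a ratio of determinants is the idea of Anily and Federgruen. We claim none of these devices as new. We know of no proof of the equivalence theorem other than the original one, which, together with the test it quotes, is our basis for comparison.

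## 1. Preliminaries

Distributions are row vectors, $e_i$ is the $i$th unit row vector, $\mathbf 1$ is the column of ones, and $|x|=\sum_j|x_j|$. For a stochastic matrix $P$ we have $|xP|\le|x|$.

A *steady-state distribution* of $P$ is a distribution $\pi$ with $\pi P=\pi$. One always exists: take a limit point of $n^{-1}\sum_{k<n}e_1P^k$. A set $R$ of states is *closed* if $P_{ij}=0$ whenever $i\in R$ and $j\notin R$. A *subchain* is a minimal nonempty closed set.

If $\sum_i x_i=0$, then $(xP^{(k,n)})_j=\sum_i x_i\,[P^{(k,n)}_{ij}-P^{(k,n)}_{1j}]$. A weakly ergodic chain therefore satisfies

$$\lim_{n\to\infty}xP^{(k,n)}=0\qquad\text{for every } k \text{ and every } x \text{ with } \textstyle\sum_i x_i=0.\tag{1}$$

## 2. Weak and Strong Ergodicity: Proof of Equivalence

The following notions are those of Anily and Federgruen.

**Definition 1.** An *extension* of the chain is a family of stochastic matrices $\bar P(c)$, $0<c\le1$, with $\bar P(c_n)=P(n)$ for some nonincreasing sequence $c_n\to0$. It is *regular* if, for some $c^*\in(0,1]$, all the matrices $\bar P(c)$ with $c<c^*$ have the same subchains.

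**Definition 2.** Let $F$ be a class of real functions on $(0,1]$ that is closed under sums, products and negation.

(i) $F$ is a *closed class of asymptotically monotone functions* (CAM) if each $f\in F$ is continuously differentiable, has $f'\in F$, and changes sign only finitely often.

(ii) $F$ is a *rationally closed class of bounded variation* (RCBV) if each member has bounded variation, and so does each bounded quotient $f/g$ of members. The quotient is taken on the set where $g\ne0$.

Two points of interpretation are made explicit here. The original definition of an extension mentions only $c_n\to0$, although the surrounding discussion and Theorem 1 of that paper require $c_n\downarrow0$. Also, the original does not say how zeros of a denominator are to be treated. We return to both points in Examples 1 and 2.

**Theorem 1** (Anily and Federgruen). *Suppose that $\{P(n)\}_{n=1}^\infty$ is weakly ergodic and has a regular extension whose entries all lie in one CAM class or in one RCBV class. Then $P(n)$ has exactly one steady-state distribution $\pi(n)$ for all large $n$, the limit $\pi^*=\lim_{n\to\infty}\pi(n)$ exists, and*

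$$\lim_{n\to\infty}P^{(m,n)}_{ij}=\pi^*_j\qquad\text{for all } m,i,j.$$

*In particular, the chain is strongly ergodic.*

**Proof.** Let $F$ be the class, and put

$$A(c)=I-\bar P(c)+\mathbf 1e_1,\qquad D(c)=\det A(c),\qquad w(c)=e_1\operatorname{adj}A(c).$$

The constant $1$ is a row sum of $\bar P$, so it lies in $F$. Hence so do $D$ and each $w_j$. Any steady-state distribution $\pi$ of $\bar P(c)$ satisfies $\pi A(c)=e_1$, and multiplication by the adjugate gives

$$D(c)\,\pi=w(c).\tag{2}$$

*Step 1: $D$ has no zero in $(0,c^*)$.* Otherwise $A(c)h=0$ for some $c<c^*$ and some column $h\neq0$. Then $h_1=\pi A(c)h=0$, so $h$ is nonconstant and $\bar P(c)h=h$. Since each $h_i$ is an average over the successors of $i$, the states where $h$ is largest form a closed set, and so do those where it is smallest. These sets contain disjoint subchains $R$ and $R'$. By regularity, there is an $m$ such that both are closed under every $P(n)$ with $n\ge m$. Thus $P^{(m,n)}$ always gives $R$ probability one from $R$ and probability zero from $R'$, contrary to weak ergodicity.

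*Step 2: the increments are summable.* Choose a steady-state distribution $\pi(n)$ of each $P(n)$. Once $c_n<c^*$, it is unique and equals $w(c_n)/D(c_n)$, by (2). The same identity gives $|w_j|\le|D|$ on $(0,1]$.

If $F$ is RCBV, then $w_j/D$ has bounded variation by definition. If $F$ is CAM, then $w_j'D-w_jD'\in F$ does not change sign near zero, so $w_j/D$ is monotone and bounded there. As $c_n\downarrow0$, in either case $\sum_n|\pi(n)-\pi(n+1)|<\infty$. In particular, $\pi(n)$ converges to a distribution $\pi^*$.

*Step 3: convergence.* Fix $m$ and $i$. Put $u(m-1)=e_i$ and $u(k)=\pi(k)$ for $k\ge m$. For $m\le k\le n$ we have $u(k)P^{(k,n)}=u(k)P^{(k+1,n)}$, so the following sum telescopes:

$$\sum_{k=m}^{n}[u(k-1)-u(k)]\,P^{(k,n)}=e_iP^{(m,n)}-\pi(n).\tag{3}$$

By (1), the $k$th term tends to zero as $n\to\infty$. Its norm is at most $|u(k-1)-u(k)|$, which is summable by Step 2. By dominated convergence the sum tends to zero, and so $e_iP^{(m,n)}\to\pi^*$. ∎

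In the CAM case, regularity holds automatically. Each entry of $\bar P$ is nonnegative and monotone near zero, so on a small enough interval $(0,\delta)$ it is either identically zero or everywhere positive.

In the RCBV case, the proof involves only quotients $f/g$ with $|f|\le|g|$ everywhere and $g\neq0$ near zero, and only their variation near zero. It is therefore equally valid under any convention that assigns a value to $0/0$.

We now show that our two points of interpretation are needed for the theorem to be true. The examples play no part in the proof. The first shows that $c_n\to0$ is not enough, even with polynomial entries.

**Example 1.** Let

$$\bar P(c)=\begin{bmatrix}1-c&0&c\\ c^2&1-c^2&0\\ 1-c&c&0\end{bmatrix}.$$

For $0<\varepsilon<1$, both $\bar P(\varepsilon)$ and $S(\varepsilon)=\bar P(\varepsilon)\bar P(\varepsilon^2)$ are irreducible and aperiodic. The steady-state distribution of $\bar P(\varepsilon)$ is $(1,1,\varepsilon)/(2+\varepsilon)$. Let $\mu$ be that of $S=S(\varepsilon)$. The third column of $S$ is at most $\varepsilon^2$, so $\mu_3\le\varepsilon^2$. Moreover $S_{12}=\varepsilon^3$, $S_{32}\le\varepsilon$ and $S_{22}\le1-\varepsilon^2$. The balance equation at state 2 then gives $\varepsilon^2\mu_2\le2\varepsilon^3$, that is, $\mu_2\le2\varepsilon$.

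Build a chain from blocks numbered $k=2,3,\ldots$. Block $k$ repeats $\bar P(1/k)$ if $k$ is even, and the pair $\bar P(1/k),\bar P(1/k^2)$ if $k$ is odd. Make it so long that every row of its product lies within $1/k$ of the corresponding steady-state distribution.

Once block $k$ has been traversed, any two starting states yield distributions within $2/k$ of each other, so the chain is weakly ergodic. However, the probability of state 2 tends to $1/2$ along the ends of even blocks and to $0$ along the ends of odd blocks. Since $\pi(n)\to(1/2,1/2,0)$ here, the example also shows that mere convergence of $\pi(n)$ could not replace the summability in Step 2.

The second example adapts Example 2 of Anily and Federgruen. It shows that the RCBV condition cannot be confined to denominators that have no zero anywhere in $(0,1]$.

**Example 2.** Let $c_n=1/n$ and

$$\bar P(c)=\begin{bmatrix}1-a(c)&a(c)\\ b(c)&1-b(c)\end{bmatrix},$$

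where $a=b=0$ on $(1/4,1]$. On $(1/(n+1),1/n]$ with $2^k\le n<2^{k+1}$ and $k\ge2$, let $(a,b)=(1/n,2/n)$ for even $k$ and $(a,b)=(2/n,1/n)$ for odd $k$. This extension is regular. The $k$th block contributes $O(2^{-k})$ to the variation of $a$ and $b$, so all polynomials in $a$ and $b$ have bounded variation.

Suppose that such a polynomial $g$ has no zero in $(0,1]$. It tends to $g(1)\ne0$ as $c\downarrow0$ and takes finitely many values on each interval $[\delta,1]$, so it is bounded away from zero. Hence $f/g$ has bounded variation for every polynomial $f$ in $a$ and $b$, and the confined condition holds.

Step $n\ge4$ multiplies the difference of the two rows by $1-3/n$, so the chain is weakly ergodic. But within block $k$, the probability $x_n$ of state 1 satisfies

$$x_n-t=(1-3/n)(x_{n-1}-t),$$

with $t=2/3$ for even $k$ and $t=1/3$ for odd $k$. The product of these factors over a block is at most $e^{-3\log2}=1/8$. At the ends of the blocks, $x_n$ is therefore alternately at least $7/12$ and at most $5/12$, and strong ergodicity fails.

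## 3. Convergence of Simulated Annealing Methods

Consider a search among $N$ solutions with objective values $v_1,\ldots,v_N$. From solution $i$, the method proposes $j\ne i$ with a fixed probability $q_{ij}$ and accepts it with probability $a_{ij}(c)>0$. Thus $\bar P(c)_{ij}=q_{ij}a_{ij}(c)$ for $j\ne i$, and the diagonal entries complete the row sums. Iteration $n$ uses the value $c_n\in(0,1]$. We recover the annealing application of Anily and Federgruen in the following form.

**Corollary 1.** *Suppose that $c_n\downarrow0$, that the annealing chain is weakly ergodic, and that the positive acceptance functions $a_{ij}$ lie in one CAM or RCBV class containing the real constants. Then, from every starting solution, the distribution of the $n$th solution converges to $\lim_{n\to\infty}\pi(n)$.*

**Proof.** The entries of $\bar P$ lie in the given class. The set of positive off-diagonal entries does not depend on $c$, so the extension is regular. Apply Theorem 1. ∎

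The condition on the acceptance functions holds for the customary choice $a_{ij}(c)=\exp(-\max\{v_j-v_i,0\}/c)$. Take the real linear combinations of the functions $c^{-l}e^{\lambda/c}$, with $l$ a nonnegative integer and $\lambda$ real. This class is closed under sums, products and differentiation. A nonzero member has the sign of its dominant term near zero and, being analytic on $(0,\infty)$, has finitely many zeros in each interval $[\delta,1]$. The class is therefore CAM. Whether the limit distribution is concentrated on the global minima is a separate question, which concerns only the distributions $\pi(n)$.
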